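# Subanalytic Variational Inclusions with Continuous Data Are Solved in $O(\log\log(1/\varepsilon))$ Steps, Uniformly on Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric inclusions $0\in f(p,x)+F(x)$ on a bounded box, where $f$ is continuous and globally subanalytic and $F$ has a closed globally subanalytic graph. Only values of $f$ and of the distance to the graph of $F$ are available. For each such problem we prove that there is an algorithm which, given any parameter $p$ admitting a solution, returns $x$ with $(p,x)$ within $\varepsilon$ of the graph of the solution map. It uses $O(\log\log(1/\varepsilon))$ evaluations, comparisons and real arithmetic operations, uniformly in $p$. It needs no starting point, no metric regularity and no Lipschitz condition. Under uniqueness or the Aubin property, $x$ can be taken within $\varepsilon$ of a solution for $p$ itself. The theorem holds for every set-valued map whose graph is bounded and first-order definable from continuous globally subanalytic data. The order is optimal, and the statement fails for discontinuous data and for general tame data. The algorithm and the constant depend on the problem and are obtained nonconstructively.

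## 1 Introduction

This paper concerns the cost of solving the variational inclusion

$$0\in f(p,x)+F(x), \tag{1}$$

where $f$ is a function, $F$ is a set-valued map and $p$ is a perturbation parameter.

Since Robinson [22], the model (1) has served for complementarity problems, optimality systems and equilibria. Bolte, Daniilidis and Lewis [1] proved that tame locally Lipschitz maps are semismooth, with a positive order $\gamma$ in the subanalytic case. Cabuzel and Piétrus [3] used this to study Newton and secant methods for subanalytic inclusions. Their results are local and rest on metric regularity, and they end by raising the question of semilocal convergence.

The local theory does not give bounds that are uniform in $p$. For the function $|x|$, the semismoothness remainder between two opposite points equals their distance, so no estimate of order $1+\gamma$ holds uniformly near the kink. Without regularity, solutions may also merge, split or jump as $p$ varies.

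Later work has relaxed the assumptions in several directions. Charisopoulos and Davis [4] obtain superlinear convergence for semismooth problems under a linear error bound. Lee and Wright [12] allow certain Hölder error bounds. Gebken and Ulbrich [9] use higher-order cutting-plane models under a growth condition, and Roubal [23] gives a semilocal test for the semismooth\* Newton method. For secant methods applied to semismooth equations, see Potra, Qi and Sun [19]. Singular zeros of polynomial or analytic systems are treated by deflation [10, 14] and by Puiseux series endgames [11, 16].

The closest predecessor of our result is Renegar's theorem [21]. It approximates solutions of any first-order formula built from *polynomials with known coefficients*, at a cost of order $\log\log(1/\varepsilon)$.

We obtain the same order for formulas built from *continuous globally subanalytic functions known only through their values* (Theorem 2). If the solution map has a bounded graph, a pair $(p,x)$ within $\varepsilon$ of this graph is computed in $C\log\log(1/\varepsilon)$ steps, with one constant $C$ for all $p$ in its domain. Besides (1), this covers Clarke stationary points, global minimizers and bilevel problems on bounded sets. We know of no earlier result of this generality. Unlike Renegar, we do not estimate $C$, and we make no claim of practical efficiency.

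Section 2 collects the tools. In Section 3 we show that every quantity definable from the data, once completed by auxiliary unknowns, is the limit of a quadratically convergent derivative-free iteration. Its basin may shrink to zero as $p$ varies. In Section 4 we show that a point of this basin can always be written using radicals and definable functions of *fewer variables*. An induction on the number of parameters then gives the uniform bound. We finish with applications to (1) and with the limits of the result.

## 2 Preliminary Results

We use the maximum norm and put $\ell(\varepsilon)=\log_2\log_2(1/\varepsilon)$ for $0<\varepsilon\le 1/4$. The divided difference of a real function is $[s,s',h]=(h(s')-h(s))/(s'-s)$.

### 2.1 Subanalytic and Definable Sets and Functions

Throughout, *subanalytic* means globally subanalytic [7]. A continuous function on a compact box which is subanalytic in the classical sense is of this kind, and so is its composition with the projection onto the box.

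We fix a finite family $\Phi$ of subanalytic functions $\varphi_i:\mathbb R^{n_i}\to\mathbb R$, called the *data*.

**Definition 1.** *A* formula *is a first-order formula built from $0,1,+,-,\times,<,=$ and the $\varphi_i$, with quantifiers over $\mathbb R$. A set is* definable *if a formula describes it. A map is definable if its graph is.*

Arbitrary real constants are not allowed in formulas, but finitely many can be included in $\Phi$.

*Example 1.* If $h\in\Phi$ is locally Lipschitz, the graph of its Clarke subdifferential is definable, by Carathéodory's theorem. The solution maps of minimization, min-max and bilevel problems with data in $\Phi$ are definable.

Definable sets are subanalytic, and both classes are o-minimal. We use the following standard facts [5, 7]:

- the monotonicity theorem and $C^r$ cell decomposition;
- definable choice;
- the inequality $\dim(\overline X\setminus X)<\dim X$ for $X\ne\emptyset$;
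- the Hölder continuity of continuous subanalytic functions on compact sets.

For definable objects, the cells and the selections can be taken definable. We also need the preparation theorem of Parusiński and Lion–Rolin.

**Proposition 1.** [15, 17] *Let $h:\mathbb R^k\times\mathbb R\to\mathbb R$ be subanalytic. There are an integer $q\ge1$ and a finite partition into subanalytic cells such that, on each cell whose fibres in $s$ are open intervals,*

$$h(p,s)=A(p)\,|s-\theta(p)|^{r}\;U\big(c(p),\,b_1(p)|s-\theta(p)|^{1/q},\,b_2(p)|s-\theta(p)|^{-1/q}\big). \tag{2}$$

*Here $r\in\frac1q\mathbb Z$, the maps $A,\theta,c,b_1,b_2$ are subanalytic, and $s\neq\theta(p)$ on the cell. The argument of $U$ stays in a compact set, near which $U$ is analytic and does not vanish.*

**Lemma 1.** *Let $h(p,\tau)$ be subanalytic. There are integers $q\geq1$ and $m\ge0$ such that, for each $p$ and all small $\sigma>0$,*

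$$h(p,\sigma^q)=\sum_{j\ge -m}c_j(p)\,\sigma^j .$$

*If $h$ is definable, so are the $c_j$. If $h>0$, there are an integer $M\geq 1$ and a subanalytic function $\eta>0$ such that $h(p,\tau)\ge\tau^M$ for $0<\tau\le\eta(p)$.*

*Proof.* For fixed $p$ and small $\tau$, the point $(p,\tau)$ stays in one cell. If $\theta(p)\ne0$, then (2) is analytic at $\tau=0$. If $\theta(p)=0$, boundedness forces $b_2(p)=0$, and (2) is $\tau^r$ times a power series in $\tau^{1/q}$. The $c_j$ are obtained by successive limits. The last assertion follows by expanding $1/h$. ∎

**Lemma 2.** *Let $\eta:\mathbb R^k\to(0,\infty)$ be subanalytic and let $\rho>0$. There are integers $b\geq0$, $M\ge1$ and a number $h_0\in(0,1/4]$ with the following property. For $0<h\le h_0$ and every $m$, each grid $p+h\{1,\dots,m\}^k$ contained in $[-\rho,\rho]^k$ has at most $bm^{k-1}$ points where $\eta<h^M$.*

*Proof.* For $k=0$ take $b=0$. For $k\geq 1$ write $p=(p',s)$. The set $D(p')$ of discontinuities of $\eta(p',\cdot)$ has at most $b_1$ points, with $b_1$ independent of $p'$. Put

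$$\mu(p',\tau)=\min\{\eta(p',s):\ |s|\le\rho,\ \operatorname{dist}(s,D(p'))\ge\tau\}>0,$$

with the value $1$ if there is no such $s$. By Lemma 1, $\mu(p',\tau)\ge\tau^{M_1}$ for $\tau\le\eta_1(p')$, with $\eta_1>0$ subanalytic.

By induction, $\eta_1(p')\ge h^{M'}$ on all but $b'm^{k-2}$ of the grid lines in the direction $s$. On each remaining line take $\tau=h^{M'}\le h$. All but $2b_1$ of its points then satisfy $\eta\ge h^{M'M_1}$. ∎

### 2.2 Schemes and Algorithms

**Definition 2.** *A* scheme *is a map computed from its inputs and rational constants by a fixed finite sequence of operations $+,-,\times,/$ and evaluations of the data.*

A scheme is definable. If the data are continuous, it is continuous on the open set where no denominator vanishes. An inequality involving a scheme includes the assertion that the scheme is defined.

**Definition 3.** *An* algorithm *is a finite program acting on real numbers, with rational constants only. Its* steps *are the four arithmetic operations, comparisons and evaluations of the data. Division by zero returns zero.*

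There are only countably many algorithms, so an algorithm cannot store an arbitrary real solution. There is no integer part operation.

### 2.3 Pseudo-Lipschitz Maps

**Definition 4.** *A set-valued map $S$ is* pseudo-Lipschitz *(has the Aubin property) around $(\bar p,\bar x)\in\operatorname{graph}S$ if there is $L$ such that $\operatorname{dist}(x',S(p))\le L\|p-p'\|$ for all $p,p'$ near $\bar p$ and all $x'\in S(p')$ near $\bar x$.*

This property appears only in Corollary 1.

## 3 A Secant-Type Method

### 3.1 Description of the Method and Assumptions

We make one assumption:

- $(\mathcal H1)$ the data are continuous and subanalytic.

To compute a definable quantity $g(p)$, we complete it into a vector $Z(p)$ and use an iteration

$$z_{j+1}=T(p,z_j,\sigma_j),\qquad \sigma_{j+1}=\sigma_j^2, \tag{3}$$

where $T$ is a scheme made of secant steps and polynomial interpolations.

**Definition 5.** *A definable map $Z:P\to\mathbb R^d$ is* self-correcting *if there is an integer $\kappa\ge1$ with the following property. For every $N$ there is a scheme $T_N$ such that, for each $p\in P$ and all sufficiently small $\sigma>0$,*

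$$\|z-Z(p)\|\le\sigma^\kappa\ \Longrightarrow\ \|T_N(p,z,\sigma)-Z(p)\|\le\sigma^N. \tag{4}$$

*A function is* accessible *if it is a component of a self-correcting map.*

In this section, smallness thresholds and constants in $O(\cdot)$ may depend on the parameter. Schemes and exponents may not.

### 3.2 Convergence Results

**Theorem 1.** *Under $(\mathcal H1)$, every definable function $g:\mathbb R^k\to\mathbb R$ is accessible. In particular, there are a definable map $Z$ having $g$ as a component, a scheme $T$, integers $\kappa,\nu\geq1$ and a definable function $\delta:\mathbb R^k\to(0,1/4]$ with the following property. If $0<\sigma_0\le\delta(p)$ and $\|z_0-Z(p)\|\le\sigma_0^\kappa$, the sequence (3) satisfies*

$$\|z_j-Z(p)\|\le\sigma_j^\kappa=\sigma_0^{\kappa2^j}. \tag{5}$$

*This remains true if, at step $j$, the input $p$ and the values of the data carry errors at most $\sigma_j^\nu$.*

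To prove Theorem 1, we first show that accessibility is preserved by composition, by limits and by minimization.

**Lemma 3.** *(a) Let $Z$ be self-correcting and let $N\geq 1$. One can choose $T_N$, an integer $\nu$ and a definable $\delta:P\to(0,1/4]$ so that (4) holds for $0<\sigma\le\delta(p)$, even with errors at most $\sigma^\nu$ in $p$ and in the values of the data.*

*(b) Functions computed by schemes are accessible, and so are compositions of accessible functions.*

*Proof.* (a) Use the scheme $T_{N+1}$ and regard the errors as additional inputs. Fix $p$ and a small $\sigma$. The admissible $z$ form a compact ball. By continuity, there is a tolerance in $(0,1]$ for which the output error is at most $\sigma^N$ for all these $z$.

Half the supremum of these tolerances is a positive definable function of $(p,\sigma)$; extend it by $1$ where it is undefined. By Lemma 1 it is at least $\sigma^\nu$ for small $\sigma$, with $\nu$ independent of $p$. Let $\delta(p)$ be half the supremum of the valid thresholds for $\sigma$ in $(0,1/2]$.

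(b) For a function computed by a scheme, let $T_N$ ignore $z$ and $\sigma$. A finite tuple of self-correcting maps is clearly self-correcting. Now let $u$ consist of components of $Z$, and let $W$ be self-correcting on a set containing $u(P)$. Take $\nu$ from (a), applied to $W$ and $N$. Correct $Z$ to accuracy $\sigma^{\max(\nu,N)}$, and give the resulting value of $u$ to the scheme of $W$. This shows that $(Z,W\circ u)$ is self-correcting. ∎

Taking $N=2\kappa$ in (a) gives a scheme $T$ and a threshold $\delta$ for which (5) holds. From now on, $T$ and $\delta$ have this meaning.

The next proof uses the extrapolation of the power series endgame [16], with the Puiseux coefficients as auxiliary unknowns.

**Proposition 2.** *Let $P$ be definable. Let $h(p,\tau)$ be accessible on a set which, for each $p\in P$, contains $(p,\tau)$ for all small $\tau>0$. If $h_0(p)=\lim_{\tau\downarrow0}h(p,\tau)$ is finite on $P$, then $h_0$ is accessible.*

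*Proof.* Let $Z$ be self-correcting with $h$ as a component. Lemma 1 gives integers $q,m,\lambda$ such that, for each $p\in P$ and small $\sigma$,

$$Z(p,\sigma^q)=\sum_{j\ge-m}c_j(p)\sigma^j,\qquad \delta(p,\sigma^q)\ge\sigma^\lambda .$$

Put $J=\kappa\lambda$. Since $h_0$ is a component of $c_0$, it suffices to show that $(c_j)_{-m\le j\le J}$ is self-correcting with exponent $J+m+1$.

Let $\|\tilde c_j-c_j(p)\|\le\sigma^{J+m+1}$. Given $N$, put $M=N+J+m+1$ and $\tau_i=i\sigma$ for $1\le i\le M$. Then

$$\sum_{j=-m}^{J}\tilde c_j\tau_i^j=Z(p,\tau_i^q)+O(\sigma^{J+1}).$$

For small $\sigma$ this error is at most $(\sigma^\lambda)^\kappa$, and $\sigma^\lambda\le\delta(p,\tau_i^q)$. Hence $M$ steps of (3) at the parameter $(p,\tau_i^q)$ give a vector $y_i$ within $\sigma^M$ of $Z(p,\tau_i^q)$. Therefore

$$\tau_i^m y_i=\sum_{j=0}^{M-1}i^j\,\big(c_{j-m}(p)\sigma^j\big)+O(\sigma^M),\qquad 1\le i\le M.$$

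Inverting the rational matrix $(i^j)$ and dividing by powers of $\sigma$ gives $c_{-m},\dots,c_J$ with error $O(\sigma^{M-m-J})=O(\sigma^{N+1})$. These operations form a scheme. ∎

**Proposition 3.** *Let $h$ be accessible on $P\times[-1,1]^l$ and continuous in its last $l$ variables. Then $p\mapsto\min_y h(p,y)$ is accessible.*

*Proof.* Partial minima are continuous in the remaining $y$-variables, so we may assume $l=1$. Let $Z$ be self-correcting with $h$ as a component. For $t>0$ put

$$\Psi(s)=h(p,s)+t\beta(s),\qquad \beta(s)=1/(1-s^2),$$

and let $a=a(p,t)$ be the least minimizer of $\Psi$ on $(-1,1)$.

If $\Psi$ is constant on an interval, then $-\partial_sh/\beta'$ equals $t$ on an interval. For fixed $p$, the monotonicity theorem allows this for only finitely many $t$. We discard these values.

For all small $\tau>0$ we then have $[a-\tau,a+\tau]\subset(-1,1)$ and the following properties:

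- $Z(p,\cdot)$ is $C^2$ and $\delta(p,\cdot)$ is continuous on $(a-\tau,a)$ and on $(a,a+\tau)$;
- $\Psi'<0$ on the first interval and $\Psi'>0$ on the second.

These conditions describe a definable set of triples $(p,t,\tau)$. For such a triple, consider the divided difference

$$D(s)=[s,s+\tau,\Psi],\qquad s\in[a-\tau,a].$$

It is continuous and satisfies $D(a-\tau)<0<D(a)$. In the interior it is $C^2$ with $D'>0$. So it has a unique zero $s^*$, and this zero is simple, however singular $h$ may be at $a$.

We claim that $\big(s^*,Z(p,s^*),Z(p,s^*+\tau)\big)$ is self-correcting with exponent $\kappa+1$. Let $(s_0,z,z')$ be within $\sigma^{\kappa+1}$ of it, and let $N>\kappa$. For small $\sigma$ and any $s$ with $|s-s^*|\le2\sigma^{\kappa+1}$, we have $\sigma\le\delta(p,s)$ and $\|z-Z(p,s)\|\le\sigma^\kappa$. The same holds for $z'$ at $s+\tau$. A fixed number of steps of (3) therefore gives $Z(p,s)$, $Z(p,s+\tau)$ and a value $\tilde D(s)$ of $D(s)$, all with error $O(\sigma^{2N})$.

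If $|s-s^*|\le\sigma^j$ with $\kappa+1\le j\le N$, the secant step

$$s_+=s-\frac{\sigma^j\,\tilde D(s)}{\tilde D(s+\sigma^j)-\tilde D(s)}$$

gives $|s_+-s^*|=O(\sigma^{2j})$. Since $j\geq2$, this is at most $\sigma^{j+1}$ for small $\sigma$. Perform this step for $j=\kappa+1,\dots,N$, starting from $s_0$, and recompute the two values of $Z$. The total error is $O(\sigma^{N+1})$, which proves the claim.

By Proposition 2, $a(p,t)=\lim_{\tau\downarrow0}s^*$ is accessible. So is $a_0(p)=\lim_{t\downarrow0}a(p,t)$, which exists by the monotonicity theorem. Since $h(p,a(p,t))\le h(p,s)+t\beta(s)$ for $|s|<1$, the point $a_0(p)$ minimizes $h(p,\cdot)$. Lemma 3(b) concludes. ∎

In particular $\min(a,b)=\min_{|s|\le1}\frac12(a+b+s(a-b))$ is accessible, and so is the norm. The remaining argument follows the pattern of theorems of the complement, such as Wilkie's [24].

*Proof of Theorem 1.* Let $\mathcal P$ be the class of sets $\{x:\exists y,\ h(x,y)=0\}$, where $h$ is continuous and accessible on a whole Euclidean space. It contains the sets given by atomic formulas, because $u>0$ means $\exists y,\ y^2u=1$. It is stable under finite unions, finite intersections, products and projections.

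*Step 1: distances.* Let $X=\{(w,x):\exists y,\ h(w,x,y)=0\}$ belong to $\mathcal P$, with fibres $X_w$. By compactness,

$$\min\{1,\operatorname{dist}(x,X_w)\}=\lim_{\rho\to\infty}\lim_{\lambda\to\infty}\min\Big\{1,\min_{\|(x',y)\|\le\rho}\big(\|x-x'\|+\lambda h(w,x',y)^2\big)\Big\}.$$

By Propositions 2 and 3, this function of $(w,x)$ is accessible.

*Step 2: complements.* Let $X=\{x\in\mathbb R^k:\exists y,\ h(x,y)=0\}$ belong to $\mathcal P$. We prove by induction on $\dim X$ that its complement does too. The empty case is clear.

By Step 1, $\overline X$ is the zero set of a continuous accessible function. So $\overline X$ and its complement belong to $\mathcal P$. Let $X_\rho$ be the zero set of $\min_{\|y\|\le1}h(x,\rho y)^2$, which is a continuous accessible function of $(\rho,x)$. For $\rho>0$ these sets increase, and their union is $X$.

The set $\{(\rho,x):x\in\overline X\setminus X_\rho\}$ belongs to $\mathcal P$. Hence the monotone limit

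$$e(x)=\lim_{\rho\to\infty}\min\{1,\operatorname{dist}(x,\overline X\setminus X_\rho)\}$$

is accessible and $1$-Lipschitz. Its zero set $Y$ belongs to $\mathcal P$ and satisfies $\overline X\setminus X\subset Y\subset\overline X$.

Partition $X$ into cells $C$ on which $x\mapsto\inf\{\rho>0:x\in X_\rho\}$ is continuous. Suppose that $x\in\overline X$ lies in no frontier $\overline C\setminus C$. Cells are locally closed, so a neighbourhood of $x$ in $\overline X$ lies in one cell. A smaller neighbourhood then lies in some $X_\rho$, so $x\notin Y$. Thus $Y$ is contained in the union of the frontiers, and $\dim Y<\dim X$. The induction hypothesis applies to $X\cap Y$, and

$$\mathbb R^k\setminus X=(\mathbb R^k\setminus\overline X)\cup\big(Y\setminus(X\cap Y)\big)\in\mathcal P .$$

*Step 3: functions.* It follows that every definable set belongs to $\mathcal P$. Put $u=g/(1+|g|)$. Apply Step 1, with $x=0$, to the graph of $(1+u)/2$, whose values lie in $(0,1)$. This shows that $u$ is accessible, and hence so is $g=u/(1-|u|)$. Lemma 3(a) gives the other assertions. ∎

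## 4 The Study of Perturbed Problems

We now let $p$ vary and seek a bound that does not depend on it. We assume:

- $(\mathcal H2)$ the map $S:\mathbb R^k\rightrightarrows\mathbb R^n$ has a nonempty, bounded, definable graph.

Here is our main result.

**Theorem 2.** *Under $(\mathcal H1)$ and $(\mathcal H2)$, there are an algorithm and integers $C,\nu$ with the following property. For every $p$ with $S(p)\ne\emptyset$ and every $\varepsilon\in(0,1/4]$, the algorithm with input $(p,\varepsilon)$ stops after at most $C\log_2\log_2(1/\varepsilon)$ steps and returns $x$ such that*

$$\operatorname{dist}\big((p,x),\operatorname{graph}S\big)\le\varepsilon. \tag{6}$$

*This remains true if $p$ and the values of the data are supplied with errors at most $\varepsilon^\nu$.*

To prove Theorem 2, we first construct starting points for (3).

### 4.1 Construction of Starting Points

Let $\mathcal E_k$ be the smallest class of functions on $\mathbb R^k$ which contains the coordinates and the rational constants and is stable under:

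- the operations $+,-,\times$, $x\mapsto1/x$ (with $1/0=0$), $\operatorname{sign}$, and $x\mapsto|x|^{1/q}$ for integers $q\ge1$;
- substitution into definable functions of *fewer than $k$ variables*, including definable constants when $k\ge1$.

This class is countable and its members are definable.

**Proposition 4.** *Let $g:\mathbb R^k\to\mathbb R$ and $\delta:\mathbb R^k\to(0,\infty)$ be definable. There is $e\in\mathcal E_k$ such that $|g-e|<\delta$ on $\mathbb R^k$.*

The proof is a compactness argument in a nonprincipal ultrapower $\mathbb R^*$ of $\mathbb R$ over $\mathbb N$. Real functions extend to $\mathbb R^*$ and first-order statements transfer. Every countable, finitely satisfiable family of first-order conditions has a solution in $\mathbb R^*$.

For a tuple $p$ from $\mathbb R^*$, let $\mathbb K(p)$ be the set of values at $p$ of the definable functions. Let $\mathbb L(p)$ be the set of values at $p$ of all subanalytic functions. We use the following standard consequences of definable choice and o-minimality [5, 18].

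- Both sets are real closed fields. They are elementary substructures of $\mathbb R^*$, for our formulas and for subanalytic statements respectively.
- A subset of $\mathbb R^*$ defined with parameters in $\mathbb K(p)$ is a finite union of points and intervals, with boundary points in $\mathbb K(p)$.
- The operation $\mathbb K$ has the exchange property, so independent tuples and bases behave as in linear algebra.

Two tuples are *equivalent* if they satisfy the same formulas. Their fields $\mathbb K$ are then canonically isomorphic. We write $x\asymp y$ if $|x|/n\le|y|\le n|x|$ for some positive integer $n$.

The difficulty is that Proposition 1 produces centres and coefficients in $\mathbb L$, whereas Theorem 1 applies only to definable quantities. The next lemma compares the two fields. It is a variant of the valuation property of van den Dries and Speissegger [8].

**Lemma 4.** *Every tuple is equivalent to a tuple $p$ with the following property, where $\mathbb K_j=\mathbb K(p_1,\dots,p_j)$ and $\mathbb L_j=\mathbb L(p_1,\dots,p_j)$. For each $j\geq1$, every nonzero $x\in\mathbb L_j$ satisfies*

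$$x\asymp A\,|p_j-a|^r\quad\text{for some }A,a\in\mathbb K_{j-1},\ a\ne p_j,\ r\in\mathbb Q. \tag{7}$$

*In particular, for an arbitrary tuple, (7) holds for every nonzero $x\in\mathbb K_j$.*

*Proof.* We choose the $p_j$ successively, so that $(p_1,\dots,p_j)$ is equivalent to the corresponding part of the given tuple. The conditions on $p_j$ are countable and finitely satisfiable, so a choice exists. By induction, every nonzero element of $\mathbb L_{j-1}$ is $\asymp$ an element of $\mathbb K_{j-1}$. This also holds for $\mathbb L_0=\mathbb R$.

If $p_j$ can be chosen in $\mathbb L_{j-1}$, we do so. Then $\mathbb L_j=\mathbb L_{j-1}$, and (7) holds with $r=0$.

Otherwise, (2) gives $x\asymp A|p_j-\theta|^r$ with $A,\theta\in\mathbb L_{j-1}$. Since $\theta$ is not a possible choice, a formula over $\mathbb K_{j-1}$ distinguishes it from $p_j$. So some $a\in\mathbb K_{j-1}$ lies in the closed interval between them. Then

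$$|p_j-\theta|\asymp\max(|p_j-a|,|a-\theta|),$$

and (7) follows because $a-\theta\in\mathbb L_{j-1}$. ∎

Let $\mathbb M$ be a real closed subfield of $\mathbb R^*$. Suppose that it contains an infinitesimal $t>0$ such that every positive element exceeds some power of $t$. Then

$$v(x)=\sup\{r\in\mathbb Q:|x|\le t^r\} \tag{8}$$

is a valuation on $\mathbb M$, and $v(\mathbb M^\times)$ is a dense subgroup of $\mathbb R$. The inequality $v(x)>v(y)$ implies that $x/y$ is infinitesimal, and $v$ defines the order topology. We denote the completion by $\widehat{\mathbb M}$.

**Lemma 5.** *Let $\mathbb M=\mathbb L(p)$ carry a valuation (8), and let $h$ be a subanalytic function of one variable with parameters in $\mathbb M$. There are an integer $q$ and a finite set $\Gamma\subset v(\mathbb M^\times)$ such that, for each component $J$ of $\mathbb R\setminus\Gamma$,*

$$h(y)=\sum_{\beta\in\frac1q\mathbb Z}c_\beta\,y^\beta\qquad(y\in\mathbb M,\ y>0,\ v(y)\in J). \tag{9}$$

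*Here $c_\beta\in\widehat{\mathbb M}$, and $v(c_\beta)+\beta u\to\infty$ as $|\beta|\to\infty$ for each $u\in J$. The series may be differentiated term by term.*

*Proof.* Proposition 1 divides the line into finitely many points and intervals. On each interval $h$ has the form (2), with $A,\theta,c,b_1,b_2$ in $\mathbb M$. Let $\Gamma$ consist of the valuations of the nonzero endpoints and centres $\theta$. The points $y$ in (9) then lie in a single interval.

The series satisfying the stated growth condition form a ring. It is complete for the family of valuations $v_u=\min_\beta(v(c_\beta)+\beta u)$, $u\in J$, and evaluation at $y$ is a continuous homomorphism. Call a series *small* if $v_u>0$ for all $u\in J$.

Let $G$ be real analytic near a point, and let $w$ be a vector over $\mathbb M$ infinitely close to that point. Let $\xi$ be a vector of $\mathbb M$-valued functions represented by small series. Then $G(w+\xi(y))$ is represented by

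$$\sum_\alpha\partial^\alpha G(w)\,\xi^\alpha/\alpha!.$$

Indeed, each coefficient is bounded by a real number and so has $v\ge0$, and the Taylor remainder of order $N$ is bounded by a real multiple of $\|\xi(y)\|^N$.

Either $\theta/y$ or $y/\theta$ is small. By the preceding observation, each power of $|y-\theta|$ in (2) has the form $\lambda y^\beta(1+\xi)$, with $\lambda\in\mathbb M$ and $\xi$ small. So does each argument of $U$. These arguments are bounded, so $v(\lambda)+\beta u\ge0$ on the open interval $J$. If $\beta\ne0$, the inequality is strict and the argument is small. If $\beta=0$, the argument is a constant plus a small series. Applying the observation to $U$ gives (9).

Finally, if $v(y'-y)>v(y)$, then $y'^\beta-y^\beta-\beta y^{\beta-1}(y'-y)$ has valuation at least $(\beta-2)v(y)+2v(y'-y)$. This justifies termwise differentiation. ∎

*Proof of Proposition 4.* For $k=0$, take a rational number. Let $k\ge1$.

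*Step 1: reduction to a density statement.* It suffices to cover $\mathbb R^k$ by finitely many sets $\{|g-e|<\delta\}$ with $e\in\mathcal E_k$. Indeed, such a cover can be refined by a definable cell decomposition. The walls of the cells are functions of fewer than $k$ variables. So the indicator functions of the cells belong to $\mathcal E_k$, and the approximations can be patched.

If there is no finite cover, some $p\in(\mathbb R^*)^k$ lies in none of these sets. It is therefore enough to prove that, for every $p$, the field $\mathbb E=\{e(p):e\in\mathcal E_k\}$ is dense in $\mathbb K=\mathbb K(p)$. If $\mathbb K$ is archimedean, $\mathbb Q$ is already dense. Assume that it is not.

*Step 2: a valuation.* Each $\mathbb K_j$ contains some $t\in(0,1/2]$ such that every positive element exceeds a power of $t$. For $j=0$ take $t=1/2$. If $\mathbb K_{j-1}$ is cofinal in $\mathbb K_j$, keep the same $t$.

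Otherwise, by (7), some $y=|p_j-a|^{\pm1}$ is smaller than all positive elements of $\mathbb K_{j-1}$. Every $|p_j-a'|$ with $a'\in\mathbb K_{j-1}$ is then $\asymp|p_j-a|$ or $\asymp|a-a'|$. By (7) again, we can take $t=y$.

For $j=k$ the element $t$ is infinitesimal, and (8) defines a valuation on $\mathbb K$.

*Step 3: a change of variables.* As in the lifting of residue fields in [6], choose an independent tuple $w$ from $\mathbb E$, of maximal length, such that $v$ vanishes on $\mathbb K(w)^\times$. The empty tuple is allowed. Since $\mathbb K(w)\ne\mathbb K$, we can complete $w$ to a basis of $\mathbb K$ by appending at least one coordinate of $p$.

Write this basis as $(p',s)$ and put $\mathbb K'=\mathbb K(p')$. The tuple $p'$ has fewer than $k$ entries, all in $\mathbb E$. Hence $\mathbb K'\subset\mathbb E$, and also $s\in\mathbb E\setminus\mathbb K'$. Set

$$\gamma=\sup_{a\in\mathbb K'}v(s-a)\in(-\infty,\infty].$$

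*If this supremum is attained, then $\gamma\notin v(\mathbb K'^\times)$.* To see this, suppose that $v(s-a)=\gamma=v(b)$ with $a,b\in\mathbb K'$. Then $e=(s-a)/b$ belongs to $\mathbb E$ and satisfies $v(e-c)=0$ for all $c\in\mathbb K(w)$. By (7), $v$ vanishes on $\mathbb K(w,e)^\times$. This contradicts the maximality of $w$.

We will show that every $z\in\mathbb K$ is a limit of finite sums

$$\sum_\beta d_\beta\,|s-a|^\beta,\qquad a,d_\beta\in\mathbb K',\ \beta\in\mathbb Q. \tag{10}$$

These sums belong to $\mathbb E$, so this will finish the proof.

The assertion is invariant under equivalence, so we may assume that $(p',s)$ has the property of Lemma 4. Put $\mathbb L'=\mathbb L(p')$ and $\mathbb L=\mathbb L(p',s)$. Formula (8) then extends $v$ to $\mathbb L$, and $v(\mathbb L'^\times)=v(\mathbb K'^\times)$.

*Step 4: the supremum is attained at some $a$.* Suppose first that $v$ vanishes on $\mathbb K'^\times$. Then $\gamma\neq0$, so one of the elements $y=|s-a|^{\pm1}$ has $v(y)>0$. It is smaller than all positive elements of $\mathbb K'$. Write $z=h(p',y)$ with $h$ definable. By Lemma 1 and transfer, for every $N$ the inequality

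$$\Big|h(p',\tau)-\sum_{j=-m}^{N}c_j(p')\tau^{j/q}\Big|\le\tau^{N/q}$$

holds for all $\tau>0$ below a positive threshold in $\mathbb K'$. It therefore holds at $\tau=y$. Since $c_j(p')\in\mathbb K'$, the assertion follows.

Suppose now that $v$ is nontrivial on $\mathbb K'$. Replacing $t$ by an element of $\mathbb K'$ only rescales $v$. Write $z=h(|s-a|)$ with $h$ definable over $\mathbb K'$, and apply Lemma 5 with $\mathbb M=\mathbb L'$. By Step 3, $\gamma\notin\Gamma$, so $\gamma$ lies in a component $J$.

Choose positive $r_1,r_2\in\mathbb K'$ with valuations in $J$ and $v(r_2)<\gamma<v(r_1)$. The series (9) converges uniformly on $[r_1,r_2]$. Given a positive $\zeta\in\mathbb K'$, truncate the series and approximate its coefficients in $\mathbb L'$. For some $N$, the statement

$$\exists(d_\beta)_{|\beta|\le N}\ \ \forall y\in[r_1,r_2]:\quad\Big|h(y)-\sum_{|\beta|\le N} d_\beta y^\beta\Big|<\zeta$$

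then holds in $\mathbb L'$, and hence in $\mathbb R^*$. It is a formula with parameters in $\mathbb K'$, so the $d_\beta$ can be chosen in $\mathbb K'$. Take $y=|s-a|$. Since $v(\zeta)$ can be arbitrarily large, the assertion follows.

*Step 5: the supremum is not attained.* For each $a\in\mathbb K'$ there is $a'\in\mathbb K'$ with $v(s-a')>v(s-a)$, and then $s-a\asymp a'-a$. By (7), every nonzero element of $\mathbb K$ is $\asymp$ an element of $\mathbb K'$.

Write $z=h(s)$ with $h$ definable over $\mathbb K'$. Apply Lemma 5 to $y\mapsto h(s+y)$ with $\mathbb M=\mathbb L$. It gives an expansion (9) valid for $v(y)$ in some interval $(\gamma_0,\gamma)$. Fix $u_0<u_1$ in this interval, and put

$$\omega_N(u)=\min\{v(c_\beta)+(\beta-N)u:\ \beta\notin\{0,\dots,N-1\}\}.$$

This function is either identically $+\infty$, or concave and locally piecewise affine. Outside a discrete set of values of $u$, a finite minimum is attained by a single $\beta$. Termwise differentiation thus gives $v(h^{(N)}(s+y))=\omega_N(v(y))$ whenever $v(y)$ avoids that set.

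Either $h^{(N)}(s)=0$, or $B/n<|h^{(N)}(s)|<nB$ for some $B\in\mathbb K'$ and some integer $n$. Since $s\notin\mathbb K'$, this condition persists, and $h$ is $C^N$, on an open interval $I\ni s$ with endpoints in $\mathbb K'\cup\{\pm\infty\}$. So $v(h^{(N)})$ has a constant value $\mu_N\in\mathbb R\cup\{\infty\}$ on $I$.

Because the supremum is not attained, there is $\gamma'<\gamma$ such that $I$ contains every $x$ with $v(x-s)>\gamma'$. It follows that $\omega_N=\mu_N$ on a final segment of $(\gamma_0,\gamma)$. A concave function which is constant on a final segment is nondecreasing. Hence

$$\mu_N\ge\omega_N(u_0)\ge\omega_0(u_0)-Nu_0 .$$

Choose $a\in\mathbb K'\cap I$ with $v(s-a)>u_1$. Taylor's formula with Lagrange remainder gives

$$v\Big(z-\sum_{i<N}\frac{h^{(i)}(a)}{i!}(s-a)^i\Big)\ \ge\ \mu_N+Nu_1\ \ge\ \omega_0(u_0)+N(u_1-u_0).$$

The sum has the form (10), and the right side tends to infinity with $N$. ∎

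### 4.2 Convergence Analysis

Call a definable function $g:\mathbb R^k\to\mathbb R$ *fast* if there are an algorithm, integers $C,\nu\geq1$ and a definable $\eta:\mathbb R^k\to(0,1/4]$ such that:

- on every input $(\tilde p,\varepsilon)$ with $0<\varepsilon\le1/4$, the algorithm stops within $C\ell(\varepsilon)$ steps, whatever values of the data it receives;
- if $\varepsilon\le\eta(p)$, and if $\|\tilde p-p\|$ and the errors in the data are at most $\varepsilon^\nu$, the output is within $\varepsilon$ of $g(p)$.

**Proposition 5.** *Under $(\mathcal H1)$, every definable function $g:\mathbb R^k\to\mathbb R$ is fast.*

*Proof.* Compositions of fast functions are fast. Indeed, compute the inner functions to accuracy $\varepsilon^\nu$, where $\nu$ belongs to the outer function. Then use $\ell(\varepsilon^\nu)=\ell(\varepsilon)+\log_2\nu$ and take the minimum of the thresholds involved.

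The operations $+,-,\times$ are fast. For $\operatorname{sign}x$, $1/x$ and $|x|^{1/q}$, take $\nu=2$ and return $0$ unless $\varepsilon<|\tilde x|\le1/\varepsilon$. In that range the first two are computed directly.

For the root, compute the numbers $2^{2^j}$, $j\le\ell(\varepsilon)+1$, by squaring. A binary search on the exponent then finds, in $O(\ell(\varepsilon))$ steps, a power of two $y$ with $1\le|\tilde x|/y^q\le2^q$. On this fixed interval, Newton's iteration for the $q$-th root, started at $2$, reaches accuracy $\varepsilon^3$ in $O(\ell(\varepsilon))$ steps. So these three operations are fast.

We now use induction on $k\geq0$. By the above and the induction hypothesis, all members of $\mathcal E_k$ are fast. Take $Z,T,\kappa,\delta$ from Theorem 1 and put $\delta_1=\frac12(\delta/4)^\kappa$. By Proposition 4, the function $\delta/2$ and each component of $Z$ are within $\delta_1$ of members of $\mathcal E_k$. Compute these members to accuracy $\varepsilon$, and call the results $\sigma_0$ and $z_0$.

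If $\varepsilon$ is at most $\delta_1(p)$ and at most their thresholds, then

$$\delta(p)/4\le\sigma_0\le\delta(p),\qquad \|z_0-Z(p)\|\le(\delta(p)/4)^\kappa\le\sigma_0^\kappa .$$

If $\sigma_0\notin(0,1/4]$, return $0$. Otherwise run (3) as long as $\sigma_j>\varepsilon$, which takes at most $\ell(\varepsilon)$ iterations. For large enough $\nu$, errors of size $\varepsilon^\nu$ are admissible at each of them. By (5), the final error is at most $\varepsilon$. ∎

The threshold $\eta(p)$ may still be arbitrarily small. We remove it by sampling near $p$.

*Proof of Theorem 2.* Let $d$ be the distance to $\operatorname{graph}S$. It is definable and $1$-Lipschitz. Choose a definable map $\xi$ such that $\xi(p)$ minimizes $d(p,\cdot)$. Then $d(p,\xi(p))=\operatorname{dist}(p,\operatorname{dom}S)$. By Proposition 5, $d$ and the components of $\xi$ are fast.

Let $\rho$ be an integer such that $\operatorname{graph}S$ lies in the ball of radius $\rho-1$. Apply Lemma 2, with radius $\rho+1$, to the threshold of $d$ and to the least threshold of the components of $\xi$. Take common constants $b,M,h_0$ and an integer $m>2b$. Put $h=\varepsilon^{M_0}$, where $M_0$ is so large that $h\le h_0$ and $7mh\le\varepsilon$ for all $\varepsilon\le1/4$.

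For $\|w\|\le\rho$, run the algorithm for $d$ with accuracy $h^M$ at all points of $w+h\{1,\dots,m\}^{k+n}$. More than half of the results are within $h^M+mh\le2mh$ of $d(w)$. So is their median, which we denote by $\tilde d(w)$.

Given $p\in\operatorname{dom}S$, run the algorithm for $\xi$ with accuracy $h^M$ at all points of $p+h\{1,\dots,m\}^k$. At one such point $p'$ at least, the result $x'$ is within $h^M$ of $\xi(p')$. Therefore

$$d(p,x')\le mh+h^M+d(p',\xi(p'))\le3mh,$$

and in particular $\|x'\|\le\rho$. Among the results of norm at most $\rho$, return one, $x$, which minimizes $\tilde d(p,\cdot)$. Then $d(p,x)\le3mh+4mh\le\varepsilon$.

The number of calls is fixed, and each costs $O(\ell(\varepsilon^{M_0M}))=O(\ell(\varepsilon))$ steps. Each call tolerates errors bounded by a fixed power of $\varepsilon$, which gives the last assertion. ∎

### 4.3 Some Consequences for Variational Inclusions

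**Corollary 1.** *Let $f$ be continuous and subanalytic, and let $F$ have a nonempty closed subanalytic graph. Take as data the components of $f$ and the distance to $\operatorname{graph}F$. Let $\Sigma(p)$ be the solution set of (1), let $B$ be a compact box with rational vertices, and suppose that $X=B\cap\operatorname{graph}\Sigma$ is nonempty.*

*There is an algorithm which, for every $p$ in the projection of $X$, returns $x$ with $\operatorname{dist}((p,x),X)\le\varepsilon$ in $O(\ell(\varepsilon))$ steps, uniformly in $p$. One can also require $\operatorname{dist}(x,\Sigma(p))\le\varepsilon$ in either of the following cases:*

*(a) for each $p$ there is at most one $x$ with $(p,x)\in X$;*

*(b) $\Sigma$ is pseudo-Lipschitz around every point of $X$.*

*Proof.* The set $X$ is compact and definable, so Theorem 2 applies. In case (a), $X$ is the graph of a continuous subanalytic function on a compact set, which is Hölder continuous. In case (b), compactness gives $L,r>0$ such that $\operatorname{dist}(x',\Sigma(p))\le L\|p-p'\|$ whenever $(p',x')\in X$ and $\|p-p'\|\le r$. In both cases, run the algorithm with a sufficiently high fixed power of $\varepsilon$. ∎

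*Remark 1.* The distance may be replaced by any continuous subanalytic function whose zero set is $\operatorname{graph}F$. For the normal cone to a closed convex subanalytic set with Euclidean projection $\Pi$, one can take $\|x-\Pi(x+y)\|$.

When a residual can be tested, Levin's universal search [13] makes the procedure independent of the problem.

**Corollary 2.** *Fix $k$ and $n$. There is a single deterministic procedure with the following property. For every continuous subanalytic $r:[0,1]^{k+n}\to\mathbb R$ there is $C_r$ such that, whenever $r(p,\cdot)$ has a zero and $0<\varepsilon\le1/4$, the procedure finds $x\in[0,1]^n$ with $|r(p,x)|\le\varepsilon$ using at most $C_r\ell(\varepsilon)$ evaluations of $r$.*

*Proof.* Extend $r$ by projection onto the box, and list all algorithms $\mathcal A_1,\mathcal A_2,\dots$. By Theorem 2 and the Hölder continuity of $r$, some $\mathcal A_j$ succeeds within $C\ell(\varepsilon)$ steps for all such $p$ and $\varepsilon$. In round $i$, run each $\mathcal A_l$ with $l\le i$ for $2^{i-l}$ steps, and test its output if there is one. Success occurs at the latest when $2^{i-j}\ge C\ell(\varepsilon)$, after at most $2^{j+3}C\ell(\varepsilon)$ evaluations. ∎

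### 4.4 Limits of the Result

Part (a) below is a classical type of bound, see [20]. Part (c) uses an interpolation adversary in the manner of [2]. It shows that the semismoothness of tame functions [1] is not enough, even for a bi-Lipschitz scalar equation.

**Proposition 6.** *(a) For $S(p)=\{\sqrt p\}$ on $[1/4,1]$, with datum $\varphi(x)=x^2$, any algorithm achieving (6) needs at least $(1-o(1))\ell(\varepsilon)$ steps for some $p$.*

*(b) Theorem 2 fails for the equation $\operatorname{sign}(x-a)=0$, for almost every $a\in[0,1]$.*

*(c) Theorem 2 fails for an equation $\varphi(x)=0$, where $\varphi:\mathbb R\to\mathbb R$ is bi-Lipschitz and belongs to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$.*

*In (b) and (c), the only datum is the left side of the equation.*

*Proof.* (a) Fix $\varepsilon$ and suppose that $N$ steps suffice. There are at most $2^N$ computation paths. On each, the output is a quotient $P(p)/Q(p)$ of polynomials of degree at most $D=2^N$, and it is within $2\varepsilon$ of $\sqrt p$.

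Take $2^N(2D+2)$ equally spaced points $u\in[1/2,1]$, with spacing $h\ge2^{-2N-3}$. For $2D+2$ of them, the input $p=u^2$ follows the same path. Normalize the largest coefficient of $P$ and $Q$ to have modulus $1$. Then $P(u^2)-uQ(u^2)$ has a coefficient of modulus $1$, and its modulus is at most $2\varepsilon(D+1)$ at these points. Lagrange interpolation gives

$$1\le4\varepsilon(D+1)^2(2/h)^{2D+1}.$$

Hence $\log(1/\varepsilon)=O(N2^N)$.

(b) For fixed $\varepsilon$, an algorithm has at most $3^{C\ell(\varepsilon)}$ possible outputs in runs of length at most $C\ell(\varepsilon)$. Since $\varepsilon3^{C\ell(\varepsilon)}\to0$, each pair consisting of an algorithm and an integer $C$ works only for a null set of $a$. There are countably many such pairs.

(c) Let $w(u)=\operatorname{sign}(u)e^{-1/|u|}$ on $[-1,1]$, with $w(0)=0$. For $\psi=\sum\psi_ju^j$ put $\|\psi\|=\sum2^j|\psi_j|$. When $|a|+\|\psi\|\le1/16$, the relation

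$$\varphi\big(a+w(u)(1+\psi(u))\big)=w(u)$$

defines $\varphi$ on $[-1/4,1/4]$, and we extend it with slope $1$. On this part the inverse of $\varphi$ has derivative $1+\psi(u)+u|u|\psi'(u)\in[7/8,9/8]$. So $\varphi$ is bi-Lipschitz, belongs to $\mathbb R_{\mathrm{an},\exp}$ and vanishes at $a$. Queries and outputs may be assumed to lie in $[-1/4,1/4]$.

We start from $(a,\psi)=0$ and modify it while answering queries. Suppose that the first $N$ queries $x_i$ correspond to nodes $u_i\ne0$, and put $\lambda_N=\max(2,\max_i1/|u_i|)$. Let $Q$ be the polynomial interpolating $-1/w$ at the distinct nodes.

The function $1/w$ is holomorphic and bounded by $e^{\lambda_N+1}$ within distance $1/(2\lambda_N^2)$ of $\pm[1/\lambda_N,1]$. By Cauchy's formula, its divided differences on $i$ nodes have modulus at most $e^{\lambda_N+1}(2\lambda_N^2)^i$. Newton's interpolation formula then gives

$$1+\|Q\|\le e^{\lambda_N+2}(6\lambda_N^2)^N=:H_N .$$

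Put $\tau_N=2^{-N-5}/H_N$. Adding $\pm\tau_N(1,Q)$ to $(a,\psi)$ preserves all previous answers. Choose the sign so that the next query satisfies $|x_{N+1}-a|\ge\tau_N$, and answer it. Its node satisfies $|w(u_{N+1})|\ge\tau_N/2$, so

$$\lambda_{N+1}\le\lambda_N+O\big((N+1)\log\lambda_N\big).$$

Since $\log\lambda\le3\lambda^{1/3}$, we get $\lambda_{N+1}^{2/3}\le\lambda_N^{2/3}+O(N+1)$. Thus $\lambda_N\le cN^3$ for $N\geq1$, with an absolute constant $c$.

The modifications have total norm at most $1/16$. The limit function agrees with all the answers, and its zero satisfies $|x_N-a|\ge\frac12e^{-cN^3}$ for all $N$.

Now treat the pairs $(\mathcal A,C)$ one after another. If $N_0$ queries have already been made, choose $\varepsilon$ so small that

$$\tfrac12\exp\big(-c(N_0+C\ell(\varepsilon)+1)^3\big)>\varepsilon .$$

Run $\mathcal A$ for at most $C\ell(\varepsilon)$ steps, and count its output as one more query. For the limit function, each algorithm either fails to stop in time or misses $a$ by more than $\varepsilon$. ∎

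## 5 Conclusion

For continuous subanalytic data, the graph of any bounded definable solution map can be reached to accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps, uniformly in the parameter. Metric regularity is not needed for this order. In Corollary 1 it serves only to turn a solution for a nearby parameter into a solution for the given one.

The algorithm is a finite program, but Proposition 4 obtains it by compactness, and we have no bound on its size or on the constant $C$. Effective bounds, for instance in terms of the degrees and dimensions of semialgebraic or restricted Pfaffian data, remain to be found.
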